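\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\minsp}{minsp}
\DeclareMathOperator{\vol}{vol}

\title[New Q-Newton's method Backtracking: Elementary proofs]{Elementary proofs of the guarantees for generalised New Q-Newton's method Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Truong's main theorem on New Q-Newton's method Backtracking G. Convergence follows by surrounding a cluster point with a sphere that contains no critical point. Avoidance of saddle points follows from Armijo's condition itself, which makes the Hessian quadratic form at a saddle point decrease along the difference of two orbits. No invariant manifold is constructed.

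Two assertions of the original theorem, on saddle points and on the quadratic rate, are false as stated. We give counterexamples and prove corrected versions. All other assertions are proved in full, as are the three companion theorems on Morse functions, the {\L}ojasiewicz inequality and polynomial systems, some under weaker assumptions.
\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^2$ cost function $f:\R^m\to\R$, and write $g=\nabla f$ and $H=\nabla^2f$. A critical point $p$ is {\bf non-degenerate} if $H(p)$ is invertible, and is a {\bf saddle point} if in addition $H(p)$ has a negative eigenvalue. Newton's iteration $x\mapsto x-H(x)^{-1}g(x)$ is fast near a non-degenerate critical point. However, saddle points attract it just as minima do, and from a distant initial point it may not converge at all.

New Q-Newton's method \cite{TEtAl} addresses the first defect by perturbing the Hessian and reversing the signs of its negative eigenvalues. Truong addressed the second by adding Armijo's line search \cite{Armijo} in \cite{T1}, and then placed the algorithm in the following general framework \cite{T2}.

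\medskip
{\bf New Q-Newton's method Backtracking G:} Fix distinct real numbers $\delta_0,\dots,\delta_m$, an exponent $\tau>0$ and a number $0<\gamma_0\le1$. Put $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|$, and $\minsp(A)=\min_{\|e\|=1}\|Ae\|$. If $x_n$ is critical, then $x_{n+1}=x_n$. Otherwise, do the following at $x=x_n$.
\begin{enumerate}
\item[(a)] Let $A=H+\delta_j\|g\|^\tau\Id$, with $j$ the least index for which $\minsp(A)\ge\kappa\|g\|^\tau$. (Each eigenvalue of $H$ rules out at most one index, so $j$ exists.)
\item[(b)] Choose an orthonormal basis $e_1,\dots,e_m$, and set
\[
a_i=\|Ae_i\|,\qquad w=\sum_{i=1}^m\frac{\ip{g}{e_i}}{a_i}e_i,\qquad \widehat w=\frac{w}{\max\{1,\|w\|\}}.
\]
\item[(c)] Let $x_{n+1}=x-\gamma\widehat w$, where $\gamma$ is the largest of $\gamma_0,\gamma_0/3,\gamma_0/9,\dots$ with
\begin{equation}\label{armijo}
f(x-\gamma\widehat w)-f(x)\le-\tfrac13\gamma\ip{g}{\widehat w}.
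\end{equation}
\end{enumerate}
The {\bf unnormalised variant}, also mentioned in \cite{T2}, takes $\widehat w=w$. Our theorems hold for both variants. In \cite{T2} it is required that $\gamma_0<1$; we allow $\gamma_0=1$ as well.

By a {\bf frame} we mean an orthonormal basis depending in a $C^1$ way on a point of an open subset of $\R^m$. The choices of basis singled out in \cite{T2} are these.

{\bf G1:} An eigenbasis of $H$. (For $\tau>1$ this is the algorithm of \cite{T1}.)

{\bf G2:} One fixed basis.

{\bf G3:} Any rule which, throughout a neighbourhood of each non-degenerate critical point, uses either i) eigenbases of $H$, or ii) one frame.

{\bf G4:} An eigenbasis when $\minsp(A)\ge\kappa\|g\|^{1/2}$, and a fixed basis otherwise.

Thus G1 and G4 are cases of scheme i), and G2 is a case of scheme ii). For avoidance of saddle points we use two conditions.
\begin{itemize}
\item[(R)] Every basis used is an eigenbasis of $H$, or is given by one of countably many frames, fixed independently of $\gamma_0,\delta_0,\dots,\delta_m$.
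\item[(S)] Every saddle point has a punctured neighbourhood on which the line search returns a constant $\gamma$.
\end{itemize}
Condition (R) holds for G1, G2 and G4. We will show that (S) always holds in scheme i), and that it holds in scheme ii) if $\gamma_0<4/(3\sqrt m)$. In particular, both conditions are automatic for G1 and G4.

Here is the main theorem, numbered as in \cite[Theorem 1.1]{T2}.

\begin{theorem}\label{Theorem1}
Let $f$ be $C^3$, and let $\{x_n\}$ be produced by New Q-Newton's method Backtracking G.

0) (Descent) The sequence $f(x_n)$ is non-increasing.

1) Every cluster point of $\{x_n\}$ is a critical point of $f$.

2) Suppose that $\tau<1$ and that the critical set of $f$ is at most countable. Then $\|x_n\|\to\infty$ or $\{x_n\}$ converges to a critical point. If the sublevel sets of $f$ are compact, then $\{x_n\}$ converges.

3) Consider G3 under (R) and (S). For any $\delta_0,\dots,\delta_m$ and all $\gamma_0$ outside a countable set, the initial points $x_0$ for which $\{x_n\}$ converges to a saddle point form a Lebesgue null set. For all other $x_0$, a non-degenerate limit is therefore a local minimum. In the unnormalised variant, the same also holds for every $\gamma_0$ and almost all $(\delta_0,\dots,\delta_m)$.

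4) If $\{x_n\}$ converges to a non-degenerate critical point $p$, then the rate is at least linear: $\|x_{n+1}-p\|=O(\|x_n-p\|)$, and $\|x_n-p\|=O(\lambda^n)$ for some $0<\lambda<1$. If moreover $p$ is a local minimum, eigenbases are used near $p$, and $\gamma_0=1$, then
\[
\|x_{n+1}-p\|=O\big(\|x_n-p\|^2+|\delta_0|\,\|x_n-p\|^{1+\tau}\big).
\]
This rate is quadratic when $\tau\ge1$ or $\delta_0=0$.

5) (Capture) If $x_0$ is close enough to a non-degenerate local minimum $p$, then $x_n\to p$.
\end{theorem}

Parts 0, 1, 2, 5 and the linear rate contain the corresponding statements of \cite{T2} in full. The other two statements {\bf differ from the original ones, which are false}. In \cite{T2}, part 3 is claimed for every G3 rule and every $\gamma_0$, with random $\delta_j$. This fails even for G2, and even under (R) and (S), by Example \ref{ExSaddle}. The proof given there also asserts (S) in general, which Example \ref{ExStep} refutes. The quadratic rate is claimed there with no condition on the basis, on $\gamma_0$ or on $(\tau,\delta_0)$. Example \ref{ExRate} shows that none of these three conditions can be dropped.

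The existing proof of part 2 passes to real projective space and studies the cluster set in the projective metric. The later account \cite{T3} keeps this method. The existing argument for part 3 uses integral representations of spectral projections and the centre-stable manifold theorem, following \cite{TEtAl}. That theorem, or the graph transform behind it, also underlies the general avoidance results in \cite{Lee,MB1,MB2}, which allow degenerate saddle points too. Our proof of Theorem \ref{Theorem1} needs only linear algebra, Taylor's formula, the inverse function theorem and Fubini's theorem. The main simplification is that Armijo's condition, linearised at a saddle point, already confines the attracted points to a set meeting each line in a certain direction at most once.

Several ingredients are borrowed. Parts 1 and 5 follow the textbook arguments for descent methods \cite[Section 1.2]{Bertsekas}. The sphere in part 2 is a local form of Ostrowski's argument on connectedness of cluster sets \cite{Ostrowski}. Quadratic forms that are monotone on pairs of orbits are a known tool in hyperbolic dynamics \cite{Lewowicz,Zgliczynski}. Covering a line search by countably many smooth maps, and making the initial step generic, is the method of Mu\c{s}at and Boumal \cite{MB1}. The use of random $\delta_j$ for the same purpose comes from \cite{TEtAl}.

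The other three theorems of \cite{T2} follow with little extra work. Recall that $f$ is {\bf Morse} if all its critical points are non-degenerate.

\begin{theorem}\label{Theorem2}
If $f$ is a $C^2$ Morse function, then the conclusions of part 2 of Theorem \ref{Theorem1} hold for every $\tau>0$ and every $x_0$.
\end{theorem}

We say that $f$ satisfies the {\bf {\L}ojasiewicz gradient inequality} if for each critical point $p$ there are $0<\mu<1$ and $C>0$ with $|f(x)-f(p)|^\mu\le C\|g(x)\|$ near $p$. Let $\mu(p)$ be the infimum of such $\mu$. At the $n$-th step, let $a_-$ and $a_+$ be the least and the greatest of those $a_i$ for which $\ip{g}{e_i}\ne0$, and put $\rho_n=a_-/a_+$.

\begin{theorem}\label{Theorem3}
Let $f$ be $C^2$ and satisfy the {\L}ojasiewicz gradient inequality. In each of the following cases, $\|x_n\|\to\infty$ or $\{x_n\}$ converges to a critical point.

1) The critical set is at most countable, and $\tau\mu(p)<1$ at all critical points $p$. (The inequality is automatic if $\tau\le1$.)

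2) $(1+\tau/2)\mu(p)<1$ at all critical points $p$.

3) $\liminf\rho_n>0$ along every convergent subsequence of $\{x_n\}$.
\end{theorem}

This is stronger than \cite[Theorem 1.3]{T2}. That result assumes $\tau\le1$, has $1+\tau$ in part 2, and requires a second {\L}ojasiewicz inequality, for $\nabla f$, in part 1 and whenever $\tau=1$.

\begin{theorem}\label{Theorem4}
Let $f=|F_1|^2+\dots+|F_N|^2$ on $\R^m$, where the $F_i$ are polynomials in real or complex variables. There is $0<\tau_0<1$, determined by $m$ and the degrees, such that for $\tau\le\tau_0$ either $\|x_n\|\to\infty$ or $\{x_n\}$ converges to a critical point.
\end{theorem}

Section \ref{Section2} contains the proofs. Section \ref{Section3} contains the counterexamples, and records the cases of part 3 that we do not settle.

\section{Proofs of main results}\label{Section2}

The letters $c,C$ denote positive constants which may change from line to line. At a non-critical point, let $B=\sum_ia_ie_ie_i^T$. This is a positive definite matrix with eigenvalues $a_i$, and
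\begin{equation}\label{basic}
w=B^{-1}g,\qquad \kappa\|g\|^\tau\le\minsp(A)\le a_i\le\|A\|.
\end{equation}
A sequence that reaches a critical point stays there, so in questions of convergence and rate we assume that no $x_n$ is critical. Third derivatives of $f$ are used only in part 3 and in the last estimate of part 4.

\begin{proof}[Proof of Theorem \ref{Theorem1}]

0) Since $\ip{g}{w}=\ip{Bw}{w}>0$, the line search terminates, and \eqref{armijo} gives $f(x_{n+1})<f(x_n)$. Hence, if $p$ is a cluster point, then $f(x_n)$ decreases to $f(p)$.

\medskip
1) Suppose that $g(p)\ne0$. On a small ball around $p$, the numbers $\|g\|$ and $a_i$ lie between two positive constants, so $\|\widehat w\|\le C$ and $\ip{g}{\widehat w}\ge c$. On this ball, for $0<\gamma\le1$,
\[
f(x-\gamma\widehat w)-f(x)\le-\gamma\ip{g}{\widehat w}+C\gamma^2 .
\]
Thus all $\gamma$ below a fixed threshold satisfy \eqref{armijo}, and each step taken from the ball lowers $f$ by at least a fixed positive amount. By part 0, $p$ is not a cluster point.

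\medskip
2) By \eqref{basic}, $\|w\|\le\|g\|^{1-\tau}/\kappa$. With part 1, this gives
\begin{equation}\label{small}
x_{n+1}-x_n\to0\quad\text{along every convergent subsequence of }\{x_n\}.
\end{equation}
Unless $\|x_n\|\to\infty$, there is a cluster point $p$. Since the critical set is at most countable, there are arbitrarily small $r>0$ for which the sphere $\|x-p\|=r$ contains no critical point. Suppose that infinitely many $x_n$ lie outside such a sphere. Then
\[
\|x_n-p\|\le r<\|x_{n+1}-p\|
\]
for infinitely many $n$. A subsequence of these $x_n$ converges. Its limit lies on the sphere by \eqref{small}, and is critical by part 1, a contradiction. Hence $x_n\to p$. If the sublevel sets are compact, then $\{x_n\}$ is bounded by part 0, so it converges.

\medskip
{\it Estimates for parts 3--5.} Let $x$ tend to a non-degenerate critical point $p$. Then eventually $j=0$, and $A\to H(p)$, so the $a_i$ lie between two positive constants. Therefore $\|w\|$, $\|g\|$ and $\|x-p\|$ are comparable, $\widehat w=w$, and there is $K>1$ with
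\begin{equation}\label{jump}
\|x_{n+1}-p\|\le K\|x_n-p\|\quad\text{when $x_n$ is near $p$}.
\end{equation}
For fixed $\gamma$, Taylor's formula gives
\[
f(x-\gamma w)-f(x)=-\gamma\ip{Bw}{w}+\tfrac12\gamma^2\ip{Aw}{w}+o(\|w\|^2).
\]
Here $\ip{Aw}{w}\le\beta\ip{Bw}{w}$, with $\beta=1$ for an eigenbasis. For any basis we may take $\beta=\sqrt m$, because in its coordinates
\[
\sum_{i,k}A_{ik}w_iw_k\le\sum_iw_i^2\sum_k|A_{ik}|\le\sqrt m\sum_ia_iw_i^2 .
\]
It follows that
\begin{equation}\label{accept}
\text{every fixed }\gamma<4/(3\beta)\text{ satisfies \eqref{armijo} near }p.
\end{equation}
Taking $\gamma=\gamma_0$ proves the claims about (S) made in the introduction.

\medskip
3) We have $w=P(x,\delta_j\|g\|^\tau)g$, where
\[
P(x,t)=\big((H(x)+t\,\Id)^2\big)^{-1/2}\quad\text{or}\quad
P(x,t)=\sum_i\frac{e_i(x)e_i(x)^T}{\|(H(x)+t\,\Id)e_i(x)\|},
\]
for an eigenbasis or a frame respectively. Wherever $H(x)+t\,\Id$ is invertible, $P$ is positive definite and $C^1$. (The inverse square root is smooth on positive definite matrices, by scaling and the binomial series.)

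\smallskip
{\it Near a saddle point.} Move the saddle point $p$ to $0$. Put $H_0=H(0)$, $P_0=P(0,0)$ and $q(v)=\ip{H_0v}{v}$. By (S), the iteration near $0$ is $T(x)=x-\gamma w(x)$, with $\gamma$ constant and $w(0)=0$. For $x\ne0$ the derivative of $P(x,\delta_0\|g\|^\tau)$ is $O(1+\|g\|^{\tau-1})$, so
\[
Dw(x)=PH+O(\|g\|+\|g\|^\tau)\longrightarrow P_0H_0\qquad(x\to0).
\]
Hence $T$ is $C^1$ near $0$. Let $L=DT(0)$. Write \eqref{armijo} at $x=\varepsilon v$, divide by $\varepsilon^2/2$, and let $\varepsilon\to0$. The result is
\[
q(Lv)-q(v)\le-\tfrac23\gamma\ip{P_0H_0v}{H_0v}\le-c\|v\|^2 .
\]
Thus every matrix $L'$ close to $L$ satisfies $q(L'v)\le q(v)$ for all $v$. For $x,y$ in a small ball $U$ around $0$, the average of $DT$ over the segment $[x,y]$ is such a matrix. Therefore
\begin{equation}\label{pair}
q\big(T(x)-T(y)\big)\le q(x-y)\qquad(x,y\in U).
\end{equation}
Let $W_p$ be the Borel set of points whose orbits stay in $U$ and tend to $0$. For $x,y\in W_p$, \eqref{pair} gives
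\[
q(x-y)\ge\lim_{n\to\infty} q\big(T^n(x)-T^n(y)\big)=0 .
\]
Choose $v$ with $q(v)<0$. Every line parallel to $v$ meets $W_p$ at most once, so $W_p$ is null by Fubini's theorem. Saddle points are isolated, hence at most countable, so $W=\bigcup_pW_p$ is null. Every sequence converging to a saddle point enters $W$.

\smallskip
{\it Pulling back, for generic $\gamma_0$.} By (R), every step from a non-critical point has the form $x\mapsto x-\gamma_0V(x)$, where $V=3^{-l}w$ or $V=3^{-l}w/\|w\|$. As $l$, $j$ and $P$ vary, these $V$ form a countable family of $C^1$ maps on open sets, independent of $\gamma_0$. It is enough to show that, for each $V$, the set
\[
Z_{\gamma_0}=\{x:\ \det(\Id-\gamma_0DV(x))=0\}
\]
is null. Indeed, by the inverse function theorem each map $x-\gamma_0V(x)$ then pulls null sets back to null sets. So do the countably many finite compositions of these maps, and hence the initial points whose sequences enter $W$ form a null set.

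The determinant is a non-zero polynomial in $\gamma_0$ of degree at most $m$, so each $x$ lies in at most $m$ of the sets $Z_{\gamma_0}$. Thus $\sum_{\gamma_0}\vol(Z_{\gamma_0}\cap\Omega)\le m\vol(\Omega)$ for every ball $\Omega$. Hence $Z_{\gamma_0}$ is null for all but countably many $\gamma_0$.

\smallskip
{\it Pulling back, for generic $\delta_j$.} This is needed only for the last sentence of part 3. Fix $\gamma=3^{-l}\gamma_0$ and $P$, and write $\phi=\|g\|^\tau$ and $w_\delta=P(\cdot,\delta\phi)g$. By Fubini's theorem and the preceding argument, it is enough to show that for each non-critical $x$ the function $J(\delta)=\det(\Id-\gamma Dw_\delta(x))$ has isolated zeros.

Let $I$ be an open interval of $\delta$ on which $H(x)+\delta\phi(x)\Id$ is invertible. For eigenbases, $w_\delta=E(H+\delta\phi\,\Id)^{-1}g$, where $E$ is the matrix sign of $H+\delta\phi\,\Id$. The germ of $E$ at $x$ is $C^1$, and is the same for all $\delta\in I$, since no eigenvalue crosses $0$. So $Dw_\delta(x)$ agrees on $I$ with a rational function of $\delta$ that is $O(1/|\delta|)$ at infinity. For a frame,
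\[
Dw_\delta=\sum_i\Big(\frac{D(\ip{g}{e_i}e_i)}{a_i}-\frac{\ip{g}{e_i}e_i\,D(a_i^2)}{2a_i^3}\Big),
\]
where $a_i^2$ is a polynomial in $\delta$ of degree exactly $2$, and $D(a_i^2)$ is one of degree at most $2$. In both cases $J$ continues analytically from $I$ along a path to infinity in $\mathbb C$, and tends to $1$ along that path. Hence its zeros in $I$ are isolated.

\medskip
4) The first estimate is \eqref{jump}. By \eqref{accept}, $\gamma$ is bounded below near $p$, so for large $n$
\[
c\|x_n-p\|^2\le f(x_n)-f(x_{n+1})\le f(x_n)-f(p)\le C\|x_n-p\|^2 .
\]
Each step therefore multiplies $f(x_n)-f(p)$ by at most $1-c/C$. By the same inequalities, $\|x_n-p\|$ decays geometrically too.

Under the additional assumptions, near $p$ we have $B=A$, and $\gamma=1$ by \eqref{accept}. Hence, with $H$, $A$ and $g$ evaluated at $x_n$,
\[
x_{n+1}-p=A^{-1}\big(H\cdot(x_n-p)-g+\delta_0\|g\|^\tau(x_n-p)\big).
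\]
Since $H\cdot(x_n-p)-g=O(\|x_n-p\|^2)$, the last estimate follows.

\medskip
5) Choose $r>0$ so small that \eqref{jump} holds on the ball $\|x-p\|\le Kr$, and that $g\ne0$ and $f>f(p)$ on this ball except at $p$. Let $b>f(p)$ be the minimum of $f$ on the shell $r\le\|x-p\|\le Kr$. Consider the neighbourhood $\{\|x-p\|<r,\ f(x)<b\}$ of $p$. A step from it cannot pass beyond the shell, by \eqref{jump}, and cannot land in the shell, by part 0. So a sequence starting in this neighbourhood stays there. By part 1 its only cluster point is $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
The critical points are isolated, hence at most countable. Property \eqref{small} follows from part 1 and \eqref{jump}. These are the two facts used in the sphere argument of part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
Put $d_n=f(x_n)-f(x_{n+1})$ and $s_n=\|x_{n+1}-x_n\|$. In the basis $e_i$ we see that $\ip{g}{w}\ge a_-\|w\|^2$ and $\ip{g}{w}\ge\|g\|^2/a_+$. The step is $-\sigma w$ for some $0<\sigma\le1$. Inserting into \eqref{armijo} the first bound, and then the geometric mean of the two, we get
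\begin{equation}\label{two}
3d_n\ge\kappa\|g(x_n)\|^\tau s_n^2,\qquad 3d_n\ge\sqrt{\rho_n}\,\|g(x_n)\|\,s_n .
\end{equation}
Let $p$ be any cluster point, and put $u_n=f(x_n)-f(p)$. Then $0<d_n\le u_n\to0$. Fix a {\L}ojasiewicz exponent $\mu<1$ at $p$, sufficiently close to $\mu(p)$.

1) Along a subsequence tending to $p$, the first inequality in \eqref{two} gives $s_n^2\le Cu_n^{1-\tau\mu}\to0$. So \eqref{small} holds, and the sphere argument applies.

2) and 3) There is a ball $U$ around $p$ such that, for all large $n$ with $x_n\in U$, we have $\rho_n\ge c\|g(x_n)\|^\tau$ in case 2, and $\rho_n\ge c$ in case 3. The former follows from \eqref{basic}. If the latter failed, then $\rho_n\to0$ along some subsequence tending to $p$. For these $n$, \eqref{two} gives $d_n\ge cu_n^\theta s_n$, where $\theta=(1+\tau/2)\mu$ or $\theta=\mu$ respectively. In both cases $\theta<1$.

We finish with the telescoping argument of \cite{AMA}. By concavity of $u^{1-\theta}$, for the same $n$,
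\[
s_n\le C\big(u_n^{1-\theta}-u_{n+1}^{1-\theta}\big).
\]
Given $r>0$ less than the radius of $U$, choose a large $k$ with $\|x_k-p\|+Cu_k^{1-\theta}<r$. Summing the last display shows, by induction, that $\|x_n-p\|<r$ for all $n\ge k$. Hence $x_n\to p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem4}]
We argue as in \cite{T2}. Unless it is constant, $f$ is a real polynomial of degree $d=2\max_i\deg F_i\ge2$. D'Acunto and Kurdyka \cite{DK} proved that a real polynomial of degree $d\ge2$ on $\R^m$ satisfies the {\L}ojasiewicz gradient inequality at each critical point with exponent $1-1/M$, where $M=d(3d-3)^{m-1}$. Take $\tau_0=1/M$, and apply part 2 of Theorem \ref{Theorem3}.
\end{proof}

\section{Feasibility}\label{Section3}

{\bf The assumptions:} We now show why parts 3 and 4 of \cite[Theorem 1.1]{T2} have to be changed. In the planar examples, the coordinates are $(u,v)$, and we use G2 with the basis $(1,\pm1)/\sqrt2$. Where $H$ is diagonal, so is $A$, and then
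\begin{equation}\label{diag}
w=g/a,\qquad a=\sqrt{(A_{11}^2+A_{22}^2)/2}.
\end{equation}

\begin{example}[The quadratic rate]\label{ExRate}
For $f(x)=x^2/2$ on $\R$ and small $x_0\ne0$, the sequence tends to $0$, and by \eqref{accept}
\[
x_{n+1}=\Big(1-\frac{\gamma_0}{1+\delta_0|x_n|^\tau}\Big)x_n .
\]
If $\gamma_0<1$, the rate is only linear. If $\gamma_0=1$ and $\delta_0\ne0$, its order is exactly $1+\tau$, which is less than $2$ when $\tau<1$.

For $f=(7u^2+v^2)/2$, we have $a\to5$ at the origin. The $v$-axis is invariant, and a sequence starting on it near the origin tends to $0$ with $v_{n+1}/v_n=1-\gamma/a\ge4/5-o(1)$. So with this basis the rate is only linear, for all values of the parameters.
\end{example}

The next example collapses an open set onto a line attracted to a saddle point. A similar collapse for gradient descent appears in \cite[Remark 6]{MB1}. Here it has to occur for all $\delta_j$ at once, which the normalisation makes possible.

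\begin{example}[Random $\delta_j$ do not suffice]\label{ExSaddle}
Take the normalised algorithm with $\tau=1/2$ and $\gamma_0=9/10$. Condition (R) holds, and so does (S), since $9/10<4/(3\sqrt2)$. Put $h(u)=\sqrt{\gamma_0^2-u^2}$, and $Q_k=[\frac1{10},\frac15]\times[2k,2k+1]$ for integers $k\ge1$. By a partition of unity, there is a smooth $f$ on $\R^2$ with
\[
f=v^2-u^2\ \text{ for }|u|\le\tfrac1{20},\qquad f=C_k+k\big(v-h(u)\big)\ \text{ near }Q_k,
\]
where the constants $C_k$ are chosen below. On $Q_k$,
\[
g=\frac kh\,(u,h),\qquad\|g\|=\frac{k\gamma_0}{h},\qquad H=\operatorname{diag}\Big(\frac{k\gamma_0^2}{h^3},\,0\Big).
\]
Fix any distinct $\delta_0,\dots,\delta_m$. Then $A-H=O(\sqrt k)$, so \eqref{diag} gives $\|w\|=\sqrt2h^2/\gamma_0+o(1)$, uniformly on $Q_k$ as $k\to\infty$. Since $h^2\ge0.77$, this exceeds $1$ for large $k$. Then $\widehat w=(u,h)/\gamma_0$, and the first trial point of the line search is $(0,v-h)$. This point is accepted if
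\[
C_k+k(v-h)\ge(v-h)^2+\frac{k\gamma_0^2}{3h}\quad\text{on }Q_k .
\]
This condition does not involve the $\delta_j$, and we choose $C_k$ to satisfy it.

By \eqref{diag}, the line $u=0$ is invariant, and $f=v^2$ on it. By parts 0 and 1, every sequence on this line converges to the origin, which is a saddle point. So for this one function $f$, and for every choice of the $\delta_j$, a whole rectangle of initial points is attracted to a saddle point.
\end{example}

\begin{example}[The step need not be constant]\label{ExStep}
Let $f=(7u^2-v^2)/2$ and $\gamma_0>20/21$. Again $a\to5$ at the origin. On the $v$-axis $f$ is concave, so $\gamma_0$ is accepted. On the $u$-axis near the origin, \eqref{armijo} is equivalent to $7\gamma/a\le4/3$, so $\gamma_0$ is rejected. Thus (S) fails.
\end{example}

We make no claim about saddle points when (R) or (S) fails. Without (S), one meets the same switching between step sizes that led \cite{MB1} to modify the line search for gradient descent. We also do not decide whether, for the normalised G1 and G4, random $\delta_j$ would remove the countable set of exceptional $\gamma_0$.

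\medskip
{\bf Implementation:} Two choices of parameters are fully covered by the theorems. With a fixed basis, one can draw $\gamma_0$ uniformly from $(0,\min\{1,4/(3\sqrt m)\})$. Saddle points are then almost surely avoided, from almost every initial point. With eigenbases, one can use the unnormalised variant with $\gamma_0=1$, $\tau\ge1$ and almost any $\delta_0,\dots,\delta_m$. For a $C^3$ Morse function with compact sublevel sets, almost every initial point then gives quadratic convergence to a local minimum.

\end{document}
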